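# Robust φ-Divergence Fitted Q-Iteration: A Short Proof Using Pairwise Comparisons and a Seminorm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust φ-regularized fitted Q-iteration (RPQ) learns a policy that withstands model mismatch, using only offline data from a nominal model. The main theorem of Panaganti, Wierman and Mazumdar (2024) bounds its suboptimality under general function approximation. We give a short proof of this theorem, with smaller constants. One three-line Chernoff bound controls both estimators in RPQ, and contraction in one seminorm turns their errors into the guarantee. The same Chernoff bound also proves the companion guarantee for the hybrid algorithm HyTQ, where weak duality removes the dual error from the online analysis.

**Keywords:** Robust reinforcement learning, fitted Q-iteration, error propagation

## 1 Introduction

A policy trained on one transition model is often deployed on another. Robust Markov decision processes model this by letting an adversary choose the transitions (Iyengar, 2005). In the regularized version, the adversary pays a φ-divergence penalty for leaving the nominal model (Yang et al., 2023; Zhang et al., 2024). Panaganti, Wierman and Mazumdar (2024), henceforth PWM, introduced RPQ to solve this problem offline in large state spaces.

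Their analysis needs separate generalization theory for each of RPQ's two estimators, and it follows the errors through several worst-case models. We ask: *how much of this does the guarantee require?*

Our **first contribution** is a proof whose only imported result is the robust Bellman equation. Table 1 lists what it removes. Our **second contribution** is a short proof of the HyTQ guarantee from the same tools.

| Part of the RPQ analysis | PWM | This paper |
|---|---|---|
| Dual variable | Three constants, derived separately for four divergences | One constant; one convexity argument and a closed form for TV |
| Dual fit | Rockafellar–Wets interchange theorem; generalization bound for Lipschitz losses | Lemma 1 |
| Regression | Bernstein's inequality, then an argument imported from earlier work | Lemma 1 |
| Propagation | Three worst-case models, a case split on signs, two unrolled sums | Contraction in one seminorm |
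| TV with nominal coverage | A second propagation proof | The same proof |

*Table 1: Comparison of the two proofs. TV is total variation.*

**Related Work.** The closest proofs are those of PWM and Panaganti et al. (2022). We keep their split of the Bellman residual into a dual error and a regression error. Later work treats linear models (Tang et al., 2025) and online learning (Ghosh et al., 2025), but we know of no shorter proof of the RPQ theorem.

Our seminorm packages the recursion over admissible distributions in Chen and Jiang (2019), which follows Munos and Szepesvári (2008). It allows us to reuse the sup-norm argument of Singh and Yee (1994). Bounding the variance of a squared-loss difference by an $L^2$ distance is classical (Lee et al., 1996). The dual formula is from Ben-Tal and Teboulle (2007), and its closed form for TV appears in Tang et al. (2025). Bennett et al. (2024) use the fact that a wrong dual variable still gives a one-sided bound. Our hybrid proof follows the scheme of Song et al. (2023).

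**Notation.** Let $x_+=\max\{x,0\}$ and $\|w\|_{p,\nu}=(\mathbb E_\nu|w|^p)^{1/p}$. For a state-action function $f$, let $V_f(s)=\max_a f(s,a)$, and let $\pi^f$ be its greedy policy. For deterministic $\pi$, $f(\cdot,\pi)$ denotes $s\mapsto f(s,\pi(s))$. State functions are also regarded as state-action functions.

## 2 Offline Robust φ-Regularized Learning

**Infinite-Horizon Model:** The state space $\mathcal S$ is countable and the action space $\mathcal A$ is finite. Rewards $r$ lie in $[0,1]$, the nominal model is $P^o$, and the initial law is $d_0$. Fix $\gamma\in(0,1)$ and $\lambda>0$, and put $V_{\max}=1/(1-\gamma)$.

Let φ be closed and convex, with $\varphi(1)=0$ and $\varphi=+\infty$ on $(-\infty,0)$. Write $\varphi^*$ for its conjugate and $D_\varphi(p,q)=\mathbb E_q\varphi(dp/dq)$. The robust value of a policy is
$$V^\pi(s)=\inf_{P:\,P_{s,a}\ll P^o_{s,a}}\mathbb E_{P,\pi}\Big[\sum_{t\ge0}\gamma^t\big(r(s_t,a_t)+\gamma\lambda D_\varphi(P_{s_t,a_t},P^o_{s_t,a_t})\big)\,\Big|\,s_0=s\Big].$$
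It lies in $[0,V_{\max}]$. Set $J(\pi)=\mathbb E_{d_0}V^\pi$.

We use the standard robust Bellman equation (Iyengar, 2005; Yang et al., 2023). For deterministic stationary $\pi$, we have $V^\pi=Q^\pi(\cdot,\pi)$, where
$$Q^\pi(s,a)=r(s,a)+\gamma\inf_{p\ll P^o_{s,a}}\big\{\mathbb E_pV^\pi+\lambda D_\varphi(p,P^o_{s,a})\big\}.\tag{1}$$
Some such policy $\pi^*$ is optimal, and its values satisfy $V^*=V_{Q^*}$.

### 2.1 Problem Conceptualization

For a compact interval Θ of dual variables, define
$$\psi(\eta,x)=\eta-\lambda\varphi^*\Big(\frac{\eta-x}{\lambda}\Big),\qquad c=\max_{\eta\in\Theta}\big(-\psi(\eta,0)\big),\qquad R=V_{\max}+\gamma c.$$
PWM consider the following divergences and intervals.

| | $\varphi(t)$, $t\ge0$ | Θ | $c$ |
|---|---|---|---|
| TV | $\lvert t-1\rvert/2$ | $[-\lambda/2,\lambda/2]$ | $0$ |
| Chi-square | $(t-1)^2$ | $[-\lambda,2V_{\max}+2\lambda]$ | $(V_{\max}+\lambda)^2/\lambda$ |
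| KL | $t\log t$ | $[\lambda,\lambda+V_{\max}]$ | $\lambda(e^{V_{\max}/\lambda}-1)-V_{\max}$ |
| α-CVaR | $0$ on $[0,1/\alpha]$, else $\infty$ | $[0,V_{\max}/(1-\alpha)]$ | $V_{\max}/\alpha$ |

Call $(\varphi,\Theta)$ *regular* if $\varphi^*$ is finite and $\Theta\supseteq\lambda x_0+[0,V_{\max}]$ for some $x_0\in\partial\varphi(1)$. The last three rows are regular, with $x_0=0,1,0$. We cover every regular pair, as well as TV.

For TV we assume a *fail state*, as PWM do in their Remark 1. This is an absorbing state with zero reward, to which the adversary may move mass from any pair. The last property is implicit where PWM replace the minimum next-state value by zero.

For $v$ and $f$ with values in $[0,V_{\max}]$, and $g:\mathcal S\times\mathcal A\to\Theta$, define
$$\begin{aligned}
(\mathcal Bv)(s,a)&=r(s,a)+\gamma\max_{\eta\in\Theta}\mathbb E_{s'\sim P^o_{s,a}}\psi(\eta,v(s')),&\mathcal Tf&=\mathcal BV_f,\\
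y_{f,g}(s,a,s')&=r(s,a)+\gamma\psi(g(s,a),V_f(s')),&(\mathcal T_gf)(s,a)&=\mathbb E_{s'\sim P^o_{s,a}}y_{f,g}.
\end{aligned}$$
These definitions immediately give
$$\mathcal T_gf\le\mathcal Tf,\quad\text{with equality if $g$ selects a maximizing $\eta$ at every pair.}\tag{2}$$

In the regular case, let $\mathcal U_{s,a}=\{p\ll P^o_{s,a}:\lambda D_\varphi(p,P^o_{s,a})\le V_{\max}\}$. For TV, let $\mathcal U_{s,a}=\{P^o_{s,a}\}$. The divergence enters our proof only through the next statement, proved in Appendix B.

**Proposition 1.**

1. *$Q^\pi=\mathcal BV^\pi$ for every deterministic stationary $\pi$.*
2. *$(\mathcal Bu-\mathcal Bv)(s,a)\le\gamma\sup_{p\in\mathcal U_{s,a}}\mathbb E_p(u-v)_+$ for all $u,v:\mathcal S\to[0,V_{\max}]$.*
3. *Every target $y_{f,g}$ takes values in $[-\gamma c,V_{\max}]$, an interval of length $R$ containing $[0,V_{\max}]$.*

### 2.2 The RPQ Algorithm

The data are $N$ independent triples with $(s_i,a_i)\sim\mu$ and $s_i'\sim P^o_{s_i,a_i}$. Write $\widehat{\mathbb E}$ for their empirical mean. RPQ uses a finite class $\mathcal F\ni0$ of $[0,V_{\max}]$-valued functions and a finite class $\mathcal G$ of Θ-valued functions.

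Starting from $Q_0=0$, it computes
$$g_k\in\arg\max_{g\in\mathcal G}\widehat{\mathbb E}\,y_{Q_k,g},\qquad Q_{k+1}\in\arg\min_{q\in\mathcal F}\widehat{\mathbb E}\,(q-y_{Q_k,g_k})^2,\tag{3}$$
and returns $\pi_K=\pi^{Q_K}$. PWM write the first update, equivalently, as empirical minimization of $L_{\rm dual}(g;f)=-\mathbb E\,\psi(g(s,a),V_f(s'))$ at $f=Q_k$.

### 2.3 Performance Guarantee: Suboptimality

Let $\mathcal M$ be the set of all laws of $(s_t,a_t)$, for $t\ge0$, obtained from $d_0$ by a policy and by transitions in the sets $\mathcal U_{s,a}$. Both may be non-stationary.

**Assumption 1** (Concentrability). Every $\nu\in\mathcal M$ satisfies $\nu\le\sqrt C\,\mu$.

**Assumption 2** (Approximate Completeness). For all $f\in\mathcal F$ and $g\in\mathcal G$, $\min_{q\in\mathcal F}\|q-\mathcal T_gf\|_{2,\mu}^2\le\varepsilon_{\mathcal F}$.

**Assumption 3** (Approximate Dual Realizability). For all $f\in\mathcal F$,
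$$\min_{g\in\mathcal G}L_{\rm dual}(g;f)\le\inf_{g:\mathcal S\times\mathcal A\to\Theta}L_{\rm dual}(g;f)+\varepsilon_{\mathcal G}.$$

**Theorem 1.** *Under Assumptions 1–3, for any $\delta\in(0,1)$, with probability at least $1-\delta$ and for all $K$,*
$$J(\pi^*)-J(\pi_K)\le\frac{\gamma^K}{(1-\gamma)^2}+\frac{\sqrt C}{(1-\gamma)^2}\left(\sqrt{\varepsilon_{\mathcal F}}+\gamma\varepsilon_{\mathcal G}+R\sqrt{\frac{27\log(2|\mathcal F|^2|\mathcal G|/\delta)}{N}}\right).$$

The proof is in Appendix B.1. Since $C\ge1$, this gives PWM's Theorem 1 with $c_\varphi(\lambda,\gamma)=(1-\gamma)R$.

**Remark 1.** PWM state Assumption 1 for distributions written $d_{\pi,P}$. Their proof applies it to time-$t$ laws, and we have stated it that way. The notation could also mean discounted occupancies, as their Remark 1 suggests. Appendix B.2 shows that their theorem is false under that weaker reading.

## 3 Hybrid Robust TV-Regularized Learning

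This section is not needed for Theorem 1.

**Finite-Horizon Model:** There are now $H$ undiscounted steps $h=0,\dots,H-1$, and the penalty is TV with a fail state. Let $d_h^\pi$ be the nominal law of $(s_h,a_h)$ under $\pi$. By the TV calculation in Appendix B, the finite-horizon form of (1) is $Q_h^\pi=r_h+\mathbb E_{P_h^o}\min\{V_{h+1}^\pi,\lambda\}$.

### 3.1 The HyTQ Algorithm

The finite classes $\mathcal F=\prod_h\mathcal F_h$ and $\mathcal G=\prod_h\mathcal G_h$ take values in $[0,H]$ and $[0,\lambda]$, and $f_H=0$. After shifting the dual variable by $\lambda/2$, the target at step $h$ is $y_{f,g}=r_h+\min\{g(s,a),V_f(s')\}$. Its conditional mean is $\mathcal T_gf$. The choice $g\equiv\lambda$ gives $\mathcal Tf$, so (2) still holds.

HyTQ starts with $Q^0=0\in\mathcal F$ and $K$ independent offline transitions from each $\mu_h$. In round $k$ it sets $\pi_k=\pi^{Q^k}$ and adds one transition from each $d_h^{\pi_k}$. It then computes $Q^{k+1}$ backward in $h$, applying the updates (3) to the pooled data of each step.

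### 3.2 Cumulative Suboptimality Guarantee

The following are assumed for all $h$, all $f,f'\in\mathcal F$ and all $g\in\mathcal G$.

**Assumption 4** (Transfer). $\sum_h\mathbb E_{d_h^{\pi^*}}(\mathcal Tf_{h+1}-f_h)_+\le C^*\sum_h\|\mathcal Tf_{h+1}-f_h\|_{1,\mu_h}$.

**Assumption 5** (Completeness). $\mathcal T_{g_h}f_{h+1}\in\mathcal F_h$.

**Assumption 6** (Approximate Dual Realizability). For every mixture $\nu$ of $\mu_h$ and laws $d_h^\pi$, some $\bar g\in\mathcal G_h$ has $\mathbb E_\nu(\mathcal Tf_{h+1}-\mathcal T_{\bar g}f_{h+1})\le\varepsilon_{\mathcal G}$.

**Assumption 7** (Bilinear Model). There are maps $X_h,W_h$ into $\mathbb R^d$, with Euclidean norms at most $B_X,B_W$, such that
$$\mathbb E_{d_h^{\pi^{f'}}}(f_h-\mathcal T_{g_h}f_{h+1})_+=|\langle X_h(f'),W_h(f,g)\rangle|.$$

**Theorem 2.** *Let $\ell=\log(2HK|\mathcal F|^2|\mathcal G|^2/\delta)$. Under Assumptions 4–7, with probability at least $1-\delta$,*
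$$\sum_{k=0}^{K-1}\big(J(\pi^*)-J(\pi_k)\big)\le H+2C^*HK\varepsilon_{\mathcal G}+H(H+1)\sqrt{K\ell}\,\Big(6C^*+7\sqrt{d\log(1+KB_X^2B_W^2)}\Big).$$

The proof is in Appendix C.

**Remark 2.** We state these hypotheses as PWM's proof uses them. They go beyond PWM's main text in three places:

- Assumption 4 has a positive part, as in their appendix.
- Assumption 6 covers mixtures. This adds nothing when μ is generated by a policy.
- Assumption 7 allows $f'\ne f$.

Theorem 2 implies PWM's full hybrid statement, their Theorem 5, whose approximation term includes $HK^{5/2}\varepsilon_{\mathcal G}$. Indeed, one may assume $C^*\le\sqrt K$, since their bound is otherwise trivial. Their abbreviated Theorem 2 omits the factors $H$ and $K$ from that term, and we do not claim that version literally.

## 4 Theoretical Discussions and Final Remarks

**Discussion of the Proof:** An empirical optimizer can select a bad candidate only if that candidate ties or beats one fixed good candidate. The probability of this is governed by the ratio of the mean of their loss difference to its root mean square. For squared loss with $L^2$ errors $a>b$, the mean is $a^2-b^2$ and the root mean square is at most $2R(a+b)$. The factor $a+b$ cancels. Regression is therefore as easy as the dual fit, which only compares means.

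For propagation, we take the supremum over $\mathcal M$ at the outset. Since $\mathcal M$ is closed under one more transition, no particular worst-case model has to be tracked. Measuring positive and negative parts separately also avoids the usual factor of two.

**Discussion of the Guarantees:** Theorem 1 also implies the explicit bounds in PWM's Theorems 3 and 4. The latter treats TV under nominal coverage only. The constants of their Proposition 3 satisfy $c\le\min\{c_1,c_2c_3\}$ for all four divergences, so
$$R\sqrt{27\log\tfrac{2|\mathcal F|^2|\mathcal G|}{\delta}}\le12V_{\max}\sqrt{\log\tfrac{2|\mathcal F||\mathcal G|}{\delta}}+4\gamma c_2c_3\sqrt{2\log|\mathcal G|}+10c_1\sqrt{2\log\tfrac{8|\mathcal F|}{\delta}}.$$
The right side is at most their coefficient of $\sqrt{C/N}/(1-\gamma)^2$.

**Discussion of the Hybrid Setting:** PWM bound an online term $(\mathcal T_gf-\mathcal Tf)_+$ using a second bilinear assumption and their Proposition 4. By (2), this term is zero, so we need neither.

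This also repairs their argument. That proposition claims excess risk $O(1/N)$ for arbitrary bounded losses, which is false. Take two hypotheses with losses $x$ and $-x$, where $x\in\{\pm1\}$ has mean $N^{-1/2}$. Empirical minimization selects the worse one with probability bounded away from zero, and then has excess risk $2N^{-1/2}$.

## 5 Conclusion

The RPQ guarantee follows from one comparison inequality and one contraction, with constants no larger than the original ones. The sign of the dual error extends the argument to HyTQ. We do not address hybrid learning for divergences other than TV.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- A. Ben-Tal, M. Teboulle (2007). An old-new concept of convex risk measures: the optimized certainty equivalent. *Mathematical Finance*.
- A. Bennett, N. Kallus, M. Oprescu, W. Sun, K. Wang (2024). Efficient and sharp off-policy evaluation in robust Markov decision processes. arXiv:2404.00099.
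- J. Chen, N. Jiang (2019). Information-theoretic considerations in batch reinforcement learning. *ICML*.
- D. Ghosh, G. Atia, Y. Wang (2025). Online robust reinforcement learning with general function approximation. arXiv:2512.18957.
- G. Iyengar (2005). Robust dynamic programming. *Mathematics of Operations Research*.
- W. S. Lee, P. Bartlett, R. Williamson (1996). Efficient agnostic learning of neural networks with bounded fan-in. *IEEE Transactions on Information Theory*.
- R. Munos, C. Szepesvári (2008). Finite-time bounds for fitted value iteration. *JMLR*.
- K. Panaganti, A. Wierman, E. Mazumdar (2024). Model-free robust φ-divergence reinforcement learning using both offline and online data. *ICML*. arXiv:2405.05468.
- K. Panaganti, Z. Xu, D. Kalathil, M. Ghavamzadeh (2022). Robust reinforcement learning using offline data. *NeurIPS*.
- B. Scherrer, B. Lesner (2012). On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. *NeurIPS*.
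- S. Singh, R. Yee (1994). An upper bound on the loss from approximate optimal-value functions. *Machine Learning*.
- Y. Song, Y. Zhou, A. Sekhari, J. A. Bagnell, A. Krishnamurthy, W. Sun (2023). Hybrid RL: using both offline and online data can make RL efficient. *ICLR*.
- C. Tang, Z. Liu, P. Xu (2025). Robust offline reinforcement learning with linearly structured f-divergence regularization. *ICML*. arXiv:2411.18612.
- T. Xie, N. Jiang (2020). Q\* approximation schemes for batch reinforcement learning: a theoretical comparison. arXiv:2003.03924.
- W. Yang, H. Wang, T. Kozuno, S. Jordan, Z. Zhang (2023). Robust Markov decision processes without model estimation. arXiv:2302.01248.
- R. Zhang, Y. Hu, N. Li (2024). Soft robust MDPs and risk-sensitive MDPs: equivalence, policy gradient, and sample complexity. *ICLR*.

# Supplementary Materials

## A Useful Technical Result

The following is a form of Bernstein's inequality.

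**Lemma 1** (Pairwise Comparison). *Let $Z_1,\dots,Z_N$ be independent copies of $Z$, where $|Z|\le M$ and $m=\mathbb EZ>0$. If $\sigma^2\ge\max\{\mathbb EZ^2,mM\}$, then*
$$\Pr\Big(\sum_iZ_i\le0\Big)\le\exp\Big(-\frac{Nm^2}{3\sigma^2}\Big).$$

*Proof.* For $|x|\le1$ we have $e^{-x}\le1-x+\frac34x^2$. Hence, for $0<t\le1/M$,
$$\mathbb Ee^{-tZ}\le\exp\big(-t\,\mathbb EZ+\tfrac34t^2\,\mathbb EZ^2\big).\tag{4}$$
Take $t=2m/(3\sigma^2)$ and apply Markov's inequality to $e^{-t\sum_iZ_i}$. ∎

## B Offline Robust φ-Regularized Results

*Proof of Proposition 1.* The function $\varphi^*$ is nondecreasing and satisfies $\varphi^*(z)\ge z$. So $-c\le\psi(\eta,0)\le\psi(\eta,x)\le x$ for $\eta\in\Theta$ and $x\ge0$, which gives part 3. For the other parts, fix $p^o=P^o_{s,a}$ and $v:\mathcal S\to[0,V_{\max}]$.

*Regular case.* We verify the classical identity
$$\inf_{p\ll p^o}\{\mathbb E_pv+\lambda D_\varphi(p,p^o)\}=\max_{\eta\in\Theta}\mathbb E_{p^o}\psi(\eta,v).\tag{5}$$
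For $w=dp/dp^o$, the Fenchel–Young inequality gives $wv+\lambda\varphi(w)\ge w\eta-\lambda\varphi^*((\eta-v)/\lambda)$. Averaging under $p^o$ proves "≥".

The concave function $\psi(\cdot,x)$ peaks at $x+\lambda x_0$. Hence $\mathbb E_{p^o}\psi(\cdot,v)$ has a maximizer $\eta^*$ over $\mathbb R$ that lies in Θ. The left and right derivatives $w_-,w_+$ of $\varphi^*$ at $(\eta^*-v)/\lambda$ are bounded and nonnegative, and optimality gives $\mathbb E_{p^o}w_-\le1\le\mathbb E_{p^o}w_+$. Some convex combination of them is therefore a density. It attains equality in Fenchel–Young, which proves (5).

Part 1 follows from (1) and (5). The infimum in (5) may be restricted to $\mathcal U_{s,a}$, because $p=p^o$ already gives a value at most $V_{\max}$. A difference of infima is at most the supremum of the differences, which gives part 2.

*TV case.* Here $\psi(\eta,x)=\min\{\eta+\lambda/2,x\}$, so $\mathcal Bv=r+\gamma\mathbb E_{P^o}\min\{v,\lambda\}$. This gives part 2. Since $\min\{v,\lambda\}$ takes values in $[0,\lambda]$,
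$$\mathbb E_pv+\lambda D_{\rm TV}(p,p^o)\ge\mathbb E_{p^o}\min\{v,\lambda\}.$$
For $v=V^\pi$, equality holds when $p$ moves the mass of $\{v>\lambda\}$ to the fail state, where $v=0$. This gives part 1. ∎

### B.1 Proof of Theorem 1

Put $\ell=\log(2|\mathcal F|^2|\mathcal G|/\delta)$, $\tau=R\sqrt{3\ell/N}$ and $\varepsilon=\sqrt{\varepsilon_{\mathcal F}}+\gamma\varepsilon_{\mathcal G}+3\tau$.

**Step (a): every Bellman residual is at most ε.** Fix $f\in\mathcal F$. By (2),
$$\Delta(g):=\|\mathcal Tf-\mathcal T_gf\|_{1,\mu}=\mathbb E_\mu\mathcal Tf-\mathbb E\,y_{f,g}.$$
Assumption 3 and the equality case of (2) supply $\bar g\in\mathcal G$ with $\Delta(\bar g)\le\gamma\varepsilon_{\mathcal G}$. Suppose $\Delta(g)>\Delta(\bar g)+\tau$. Then $Z=y_{f,\bar g}-y_{f,g}$ has mean greater than τ. By Lemma 1 with $M=\sigma=R$, the candidate $g$ ties or beats $\bar g$ on the data with probability at most $e^{-\ell}$.

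Now fix $f\in\mathcal F$ and $g\in\mathcal G$, and put $e(q)=\|q-\mathcal T_gf\|_{2,\mu}$. Assumption 2 supplies $\bar q\in\mathcal F$ with $e(\bar q)\le\sqrt{\varepsilon_{\mathcal F}}$. Suppose $e(q)>e(\bar q)+2\tau$, and let $Z=(q-y_{f,g})^2-(\bar q-y_{f,g})^2$. Since $\mathcal T_gf$ is the conditional mean of $y_{f,g}$, and by Proposition 1(3),
$$m=e(q)^2-e(\bar q)^2,\qquad |Z|\le\min\{R^2,\,2R|q-\bar q|\}.$$
Lemma 1 applies with $M=R^2$ and $\sigma=2R(e(q)+e(\bar q))$, and
$$\frac m\sigma=\frac{e(q)-e(\bar q)}{2R}>\frac\tau R.$$
So $q$ ties or beats $\bar q$ with probability at most $e^{-\ell}$.

There are at most $|\mathcal F||\mathcal G|+|\mathcal F|^2|\mathcal G|\le\delta e^{\ell}$ such events. With probability at least $1-\delta$, none occurs. Then, whatever the iterates are, (3) never selects one of these bad candidates. For all $k$,
$$\|\mathcal TQ_k-Q_{k+1}\|_{1,\mu}\le\|\mathcal TQ_k-\mathcal T_{g_k}Q_k\|_{1,\mu}+\|\mathcal T_{g_k}Q_k-Q_{k+1}\|_{2,\mu}\le\varepsilon.\tag{6}$$

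**Step (b): contraction.** For bounded $w$, define
$$\rho(w)=\sup_{\nu\in\mathcal M}\mathbb E_\nu w_+,\qquad\|w\|=\rho(w)+\rho(-w).$$
The functional ρ is monotone and subadditive. Assumption 1 gives $\|w\|\le\sqrt C\,\|w\|_{1,\mu}$. Moreover,
$$\rho\big(w(\cdot,\pi)\big)\le\rho(w),\qquad\rho(V_f-V_{f'})\le\rho(f-f'),\qquad\rho(\mathcal Bu-\mathcal Bv)\le\gamma\rho(u-v).\tag{7}$$

- The first holds because $\mathcal M$ is closed under changing the last action rule.
- The second follows from the first, since $V_f-V_{f'}\le(f-f')(\cdot,\pi^f)$.
- For the third, choose at each pair a law within $\xi>0$ of the supremum in Proposition 1(2). Appending this transition and any action to $\nu\in\mathcal M$ gives another member of $\mathcal M$. Let $\xi\to0$.

By (7), $\mathcal T$ is a γ-contraction for $\|\cdot\|$. Since $Q^*=\mathcal TQ^*$, (6) gives
$$\|Q^*-Q_{k+1}\|\le\gamma\|Q^*-Q_k\|+\sqrt C\,\varepsilon.$$
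Also $\|Q^*-Q_0\|=\rho(Q^*)\le V_{\max}$. Hence $\|Q^*-Q_K\|\le(\gamma^K+\sqrt C\varepsilon)/(1-\gamma)$.

Finally, let $\pi=\pi_K$, so that $V_{Q_K}=Q_K(\cdot,\pi)$. By Proposition 1(1),
$$V^*-V^\pi=(V_{Q^*}-V_{Q_K})+(Q_K-Q^*)(\cdot,\pi)+(\mathcal BV^*-\mathcal BV^\pi)(\cdot,\pi).$$
Applying ρ and (7) yields $\rho(V^*-V^\pi)\le\|Q^*-Q_K\|+\gamma\rho(V^*-V^\pi)$. Since $\mathcal M$ contains laws with state marginal $d_0$,
$$J(\pi^*)-J(\pi_K)\le\rho(V^*-V^\pi)\le\frac{\gamma^K+\sqrt C\,\varepsilon}{(1-\gamma)^2}.\qquad∎$$

### B.2 Discounted Coverage Is Not Sufficient

This example serves only to justify Remark 1. It combines a travelling error, as in Scherrer and Lesner (2012), with a chain like the one Xie and Jiang (2020) use to separate the two notions of coverage.

Let $n\ge5$ and $\gamma=1-1/n$. The states are $1,\dots,n+1$, and the initial state is $1$. There, *stay* pays $0$ and remains, while *go* pays $1$ and moves to $2$. At $j\ge2$, both actions pay $0$ and move to $\min\{j+1,n+1\}$. Transitions are deterministic, so absolute continuity forces $P=P^o$.

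Let $e_0$ and $e_1$ be the indicators of $(1,\text{stay})$ and $(1,\text{go})$. For $j\ge2$, let $e_j$ be the indicator of state $j$. Then $Q^*=e_1+\gamma e_0$.

Let μ give mass $1/3$ to each of $e_0,e_{n+1}$ and mass $1/(3n)$ to each other $e_j$, spread uniformly on its support. Those other supports are visited at most once. Thus every discounted occupancy is at most $6\mu$.

For a small $\zeta>0$, set
$$b=\frac1{n^2\gamma(1-\gamma^n)}\le\frac2{n^2},\qquad t_j=b\sum_{i=0}^{n-j}\gamma^i\quad(1\le j\le n),\qquad t_0=\gamma t_1+\zeta=\frac1n+\zeta.$$
Let $f_j=Q^*+t_je_j$ and $\mathcal F=\{0,e_1,f_0,\dots,f_n\}$. Direct calculation gives
$$\begin{gathered}
\mathcal T0=e_1,\qquad\mathcal Te_1=f_n-be_n,\qquad\mathcal Tf_j=f_{j-1}-be_{j-1}\quad(2\le j\le n),\\
\mathcal Tf_1=f_0-\zeta e_0,\qquad\mathcal Tf_0=f_n-be_n+\gamma\zeta e_0.
\end{gathered}$$
At $\zeta=0$, the first function on each right side is within $b/\sqrt{3n}$ of the left side in $L^2(\mu)$. Every other member of $\mathcal F$ is strictly farther, because the $e_j$ are orthogonal and $t_j>b$ for $j<n$. These nearest points remain unique for small $\zeta>0$.

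Use the chi-square penalty and $\mathcal G=\{0\}$. For large λ we have $\psi(0,x)=x-x^2/(4\lambda)$, so $\mathcal T_0f\to\mathcal Tf$ as $\lambda\to\infty$. Fix λ so large that the nearest points are unchanged and $\sqrt{\varepsilon_{\mathcal F}}+\varepsilon_{\mathcal G}=O(n^{-5/2})$.

As $N\to\infty$, with probability tending to one, RPQ follows the orbit
$$0\to e_1\to f_n\to\cdots\to f_0\to f_n\to\cdots.$$
The greedy policy of $f_0$ stays forever, so the suboptimality equals $1$ for infinitely many $K$. With $\sqrt C=6$, however, PWM's bound is $O(n^{-1/2})$ in the limit $N,K\to\infty$. It therefore fails for large $n$.

## C Hybrid Robust TV-Regularized Results

### C.1 Proof of Theorem 2

Put $R=H+1$, so that all targets and class members used in regression lie in $[0,R]$. We may assume $\ell\le K$, since otherwise the bound exceeds $HK$ unless the logarithmic and transfer terms are small; to cover that case too, note that (10) below, the only use of $\ell\le K$, is trivial when $\ell>K$. Round $0$ costs at most $H$.

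**Step (a): estimation.** Let $Z_i$ be adapted, with $|Z_i|\le1/t$, and let $\mathbb E_i$ denote expectation given the past. Applying (4) conditionally shows that $\exp\sum_i(t\mathbb E_iZ_i-\frac34t^2\mathbb E_iZ_i^2-tZ_i)$ has mean at most one. Thus, outside an event of probability $e^{-\ell}$,
$$\sum_iZ_i\le0\quad\Longrightarrow\quad\sum_i\mathbb E_iZ_i\le\tfrac34t\sum_i\mathbb E_iZ_i^2+\ell/t.\tag{8}$$

Fix $1\le k<K$ and $h$. The function $Q_h^k$ is fitted on $K+k\le2K$ samples. Their conditional state-action laws $\nu_i$ are $K$ copies of $\mu_h$, followed by $d_h^{\pi_0},\dots,d_h^{\pi_{k-1}}$. For every $f\in\mathcal F_{h+1}$, $q\in\mathcal F_h$ and $g,\bar g\in\mathcal G_h$, apply (8) to:

- $Z=(q-y_{f,g})^2-(\mathcal T_gf-y_{f,g})^2$, with $t=1/(6R^2)$. Here $\mathbb E_iZ_i=\|q-\mathcal T_gf\|_{2,\nu_i}^2$ and $\mathbb E_iZ_i^2\le4R^2\,\mathbb E_iZ_i$.
- $Z=y_{f,\bar g}-y_{f,g}$, with $t=\sqrt{\ell/K}/R$. Here $\mathbb E_iZ_i^2\le R^2$.

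Over all $k$ and $h$ there are at most $\delta e^\ell$ comparisons, so all hold with probability at least $1-\delta$.

Now take $f=Q_{h+1}^k$, $q=Q_h^k$ and the fitted dual function $g=g_h^k$. Let $\bar g$ be given by Assumption 6 for the average of the $\nu_i$. Both empirical sums are nonpositive, by (3) and Assumption 5. Therefore
$$\sum_i\|q-\mathcal T_gf\|_{2,\nu_i}^2\le\beta:=12R^2\ell,\tag{9}$$
$$\sum_i\mathbb E_{\nu_i}(\mathcal Tf-\mathcal T_gf)\le2K\varepsilon_{\mathcal G}+\tfrac52R\sqrt{K\ell}.\tag{10}$$
All summands are nonnegative. Keeping only the offline ones, and using $\sqrt{12}+\frac52<6$, gives
$$\|\mathcal TQ_{h+1}^k-Q_h^k\|_{1,\mu_h}\le2\varepsilon_{\mathcal G}+6R\sqrt{\ell/K}.\tag{11}$$

**Step (b): decomposition.** Let $f=Q^k$ and $\pi=\pi_k$. Since $\min\{u,\lambda\}-\min\{v,\lambda\}\le(u-v)_+$,
$$\begin{aligned}
(V_h^*-V_{f_h})_+&\le\big[(\mathcal Tf_{h+1}-f_h)_++\mathbb E_{P_h^o}(V_{h+1}^*-V_{f_{h+1}})_+\big](\cdot,\pi_h^*),\\
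(V_{f_h}-V_h^\pi)_+&\le\big[(f_h-\mathcal Tf_{h+1})_++\mathbb E_{P_h^o}(V_{f_{h+1}}-V_{h+1}^\pi)_+\big](\cdot,\pi_h).
\end{aligned}$$
Iterate over $h$, add the two bounds, and use (2) in the second:
$$J(\pi^*)-J(\pi_k)\le\sum_h\mathbb E_{d_h^{\pi^*}}(\mathcal TQ_{h+1}^k-Q_h^k)_++\sum_h\underbrace{\mathbb E_{d_h^{\pi_k}}(Q_h^k-\mathcal T_{g_h^k}Q_{h+1}^k)_+}_{a_{k,h}}.$$
By Assumption 4 and (11), the first sums total at most $C^*H(2K\varepsilon_{\mathcal G}+6R\sqrt{K\ell})$ over $1\le k<K$.

**Step (c): the online terms.** We use the elliptical potential argument (Abbasi-Yadkori et al., 2011). Fix $h$ and put
$$x_k=X_h(Q^k),\qquad w_k=W_h(Q^k,g^k),\qquad\Sigma_k=\frac{\beta}{B_W^2}I+\sum_{j<k}x_jx_j^\top.$$
Assumption 7, Jensen's inequality and (9) give $w_k^\top\Sigma_kw_k\le2\beta$. Also $a_{k,h}=|\langle x_k,w_k\rangle|$ and $a_{k,h}^2\le H^2\le2\beta$. By Cauchy–Schwarz,
$$a_{k,h}^2\le2\beta\min\{1,x_k^\top\Sigma_k^{-1}x_k\}\le4\beta\log(1+x_k^\top\Sigma_k^{-1}x_k)=4\beta\log\frac{\det\Sigma_{k+1}}{\det\Sigma_k}.$$
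Since $\beta\ge1$, the sum over $k$ telescopes to at most $4\beta d\log(1+KB_X^2B_W^2)$. Hence
$$\sum_{k=1}^{K-1}a_{k,h}\le7R\sqrt{K\ell\,d\log(1+KB_X^2B_W^2)}.$$
Summing over $h$, and adding the offline terms and the cost of round $0$, proves the theorem. ∎
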